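\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret of Adversarial Bandits with Knapsacks\\ against Window Benchmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with knapsacks when rewards and costs are chosen by an adversary. Sublinear regret is impossible against the best distribution over arms that fits in the total budget. A natural remedy is to compare with the distributions that respect their share of the budget in every window of $w$ rounds. With $K$ arms, $T$ rounds and one resource, the best published regret for this benchmark is $\tilde O(K\sqrt T+\sqrt{wT})$, and its optimality was undetermined. As in a recent model of scheduling with confusion matrices, we describe a window by a table of counts and an ordering, and we charge the learner separately for each. When budgets are linear in $T$, this yields an efficient algorithm with regret $\tilde O(\sqrt{KT}+w)$. The guarantee holds with high probability under bandit feedback, against adaptive adversaries, and with hard budgets on any number $M$ of resources. We then prove lower bounds that match it up to logarithmic factors. For long windows and $M<K$ they match it up to a constant, and the minimax regret is $\Theta\bigl(w\sqrt{\log K\log(M+1)}\bigr)$.

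\bigskip\noindent\textbf{Keywords:} Online Learning, Bandits with Knapsacks, Budget Pacing, Minimax Regret, Adaptivity
\end{abstract}

\section{Introduction}

Many learning problems, such as repeated bidding or dynamic pricing, require collecting rewards while consuming limited resources. Bandits with knapsacks are the standard model for them~\cite{bks}. The stochastic case is well understood, but against an adversary no learner has sublinear regret, because it cannot tell whether to spend now or to save for later~\cite{isss}. The ways around this obstacle include competitive ratios~\cite{isss,ks,cck}, assumptions of near-stationarity~\cite{ljl,stradi}, and weaker benchmarks~\cite{liak,brav}.

The search for a weaker benchmark was posed as an open problem by Immorlica et al.~\cite{isss}. A natural candidate, due to Liakopoulos et al.~\cite{liak}, is the best fixed distribution over arms that keeps to its share of the budget in every window of $w$ rounds. An advertiser, for instance, may spend unevenly during a day while meeting a daily target. Braverman et al.~\cite{brav} proved that this benchmark can be learned from bandit feedback with regret $\tilde O(K\sqrt T+\sqrt{wT})$. The term $\sqrt{wT}$ exceeds the usual $\sqrt T$ as soon as $w$ grows, and it reaches $T^{3/4}$ for $w=\sqrt T$. They proved this term necessary for a comparator that changes in every window. For a fixed comparator, the right dependence on $w$ remained undetermined.

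We settle this question with an idea that has a parallel in scheduling. Dugois, Fagnon and Lucarelli~\cite{dfl} split the uncertainty about a set of classified jobs in two: a \emph{table of counts}, which is the confusion matrix, and an unknown \emph{ordering} of what is counted. They show that a policy which keeps the table of outstanding counts as its state can beat every non-adaptive policy. A window has the same structure. Its table records how much each arm consumes of each resource. Whether a fixed distribution is feasible depends on this table alone, whereas the spending of a learner also depends on the ordering. Fig.~\ref{fig} gives an example.

\begin{figure}[htbp]
\centering
\begin{tabular}{lccccc}
\toprule
 & Round 1 & Round 2 & Round 3 & Round 4 & Table\\
\midrule
Cost of arm 1 & \textbf{1} & \textbf{1} & 0 & 0 & 2\\
Cost of arm 2 & 0 & 0 & \textbf{1} & \textbf{1} & 2\\
\bottomrule
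\end{tabular}
\caption{A window of four rounds with a budget share of 2. Every fixed mixture of the two arms spends 2, in any ordering of the rounds. A learner that moves from arm 1 to arm 2 halfway (bold entries) spends 4.}
\label{fig}
\end{figure}

The loss in this example is of order $w$, and a learner has to keep moving in order to learn. Paying for each movement is what leads to $\sqrt{wT}$. We will see that a learner which tracks the table can make these losses cancel over time. Unlike in~\cite{dfl}, however, the table is not given. It must be estimated from one arm per round, and bounding the estimation error separately in each window would cost about $T\sqrt{K/w}$ in total. The rest of the paper shows how to control both the ordering and the estimation error at the optimal rate.

\section{Model Definition and Contributions}

There are $T\ge3$ rounds, $K\ge2$ arms and $M\ge1$ resources. Each resource has a budget $B=\rho T$, with $0<\rho\le1$. One arm is the \emph{null arm}, which earns and consumes nothing. We write $\Delta_K$ for the probability simplex, $u_K$ for the uniform distribution, $\one$ for the all-ones vector, and $|y|_+=\max(0,y_1,\dots,y_M)$ for $y\in\R^M$. Squares of vectors and inequalities between vectors are taken entrywise.

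\medskip\noindent\textbf{Knowledge model.} At round $t$, the adversary, who has seen the past, chooses the law of a reward vector $R_t\in[0,1]^K$ and of a cost matrix $C_t\in[0,1]^{M\times K}$. Their means are $r_t$ and $c_t$. The learner chooses $p_t\in\Delta_K$ and draws an arm $a_t\sim p_t$, independently of $(R_t,C_t)$ given the past. It earns $R_t(a_t)$, consumes the column $C_t(a_t)\in[0,1]^M$, and observes nothing else. Its total consumption of each resource must be at most $B$ on every realization. Its total reward is denoted by $\REW$. Point masses give the usual adversarial model, and a constant law gives the stochastic model.

\medskip\noindent\textbf{Uncertainty model.} Let $w$ be a known divisor of $T$, and cut the horizon into consecutive \emph{windows} of $w$ rounds. The \emph{table} of a window $W$ is the matrix $c_W=\sum_{t\in W}c_t$. A distribution $x\in\Delta_K$ is \emph{paced} if $c_Wx\le\rho w\one$ for every window $W$, and $X_w$ is the set of paced distributions. Nothing is assumed about the rewards or about the ordering of the costs within a window. Individual arms may be far from paced.

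\medskip\noindent\textbf{Regret criteria.} The benchmark and the regret are
\[
\OPT_w=\max_{x\in X_w}\sum_{t=1}^T\ip{r_t}{x}\qquad\text{and}\qquad \OPT_w-\REW .
\]
The \emph{sliding} benchmark $\OPT^{\rm sl}_w$ of~\cite{liak,brav} imposes the same inequality on every interval of $w$ rounds. Since $\OPT^{\rm sl}_w\le\OPT_w$, our upper bound applies to both.

The learner knows a number $\Lambda\ge1$ such that $\sum_{t\in W}\ip{r_t}{x}\le\Lambda\rho w$ for every $x\in X_w$ and every window $W$. This is no restriction, because $\Lambda=1/\rho$ is always valid. Under the assumption of~\cite{brav} that $M=1$ and $r_t(a)\le\alpha c_t(a)$, one may take $\Lambda=\max(1,\alpha)$.

\medskip\noindent\textbf{Contributions and organization.} Section~\ref{sec:related} reviews earlier work. In Section~\ref{sec:upper}, we present the algorithm \textsc{Count-and-Settle} and prove that its regret is $\tilde O(\Lambda(\sqrt{KT}+w))$ (Theorem~\ref{th:upper}). Compared with~\cite{brav}, it replaces $\sqrt{wT}$ by $w$ and $K\sqrt T$ by $\sqrt{KT}$, handles several resources, and avoids a grid of exponential size. In particular, windows of length up to $\sqrt{KT}$ cost only logarithmic factors more than stationary costs. In Section~\ref{sec:lower}, we prove lower bounds (Theorem~\ref{th:lower}) and deduce the minimax regret for budgets $B=T/2$ (Corollary~\ref{cor:minimax}).

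\section{Related Work}
\label{sec:related}

Badanidiyuru et al.~\cite{bks} introduced bandits with knapsacks and solved the stochastic case. In the adversarial case, Immorlica et al.~\cite{isss} showed that the optimal competitive ratio grows as $\log T$. Kesselheim and Singla~\cite{ks} improved the dependence on the number of resources, and Castiglioni et al.~\cite{cck} obtained a constant ratio for linear budgets. Other guarantees degrade with the distance from a stationary input~\cite{ljl,stradi}. This distance can be linear in $T$ for the costs of Fig.~\ref{fig} repeated periodically.

With full information and soft constraints, Mannor et al.~\cite{mty} showed that the best action feasible on average cannot be matched. Against the sliding benchmark, Liakopoulos et al.~\cite{liak} obtained regret and violation $O(w^{1/3}T^{2/3})$. Window feasibility was also studied for submodular objectives~\cite{sf} and for constraint satisfaction without an objective~\cite{sv}. Blum and Shao~\cite{bs} considered experts whose excess cost on every interval is at most $D$, and obtained $O(\sqrt{DT\log K})$ by limiting switches.

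The closest work is that of Braverman et al.~\cite{brav}, who define a general benchmark through the Earth Mover's Distance between spending patterns. For the sliding benchmark with one resource, they prove regret
\[
\alpha\cdot O\Bigl(K\sqrt{T\log(KT/w)}\,\log(1/\delta)+\sqrt{wT}\Bigr)
\]
with probability $1-\delta$, by running a primal--dual algorithm on a grid of the simplex. Their lower bound $\Omega(T/\sqrt w+\sqrt{wT})$ lets the comparator pick a new distribution in each window, so it does not conflict with our result.

A separation of counts from ordering also appears in~\cite{dfl}. Finally, we borrow several tools. The cost estimates and their concentration are Neu's implicit exploration~\cite{neu}, and the bonus that offsets their variance is in the spirit of Exp3.P~\cite{acfs}. Our settlement step is related to the exponential method of multipliers~\cite{tb}. Our lower bound combines the random-walk prices of~\cite{brav} with a martingale of large total variation, of the kind studied by Neyman~\cite{neyman}.

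\section{An Optimal Adaptive Algorithm}
\label{sec:upper}

\begin{theorem}
\label{th:upper}
For every $\delta\in(0,1)$, \textsc{Count-and-Settle} never exceeds a budget and, against any adversary, satisfies with probability at least $1-\delta$
\[
\OPT_w-\REW\le 6\Lambda\sqrt{\ln K\,\ln(M+1)}\,\Bigl(w+6\sqrt{KT\ln(2KMT/\delta)}\Bigr).
\]
It solves at most $2T$ strongly concave maximization problems in $K+M$ variables.
\end{theorem}

The theorem contains the analogue of the permutation model of~\cite{dfl}.

\begin{corollary}
Suppose that all windows have the same table, while the orderings and the rewards are arbitrary. Then the bound of Theorem~\ref{th:upper} holds against every $x\in\Delta_K$ with $\sum_{t=1}^Tc_tx\le B\one$.
\end{corollary}
\begin{proof}
Each table equals $\frac wT\sum_tc_t$, so every such $x$ is paced.
\end{proof}

We use the following parameters throughout:
\begin{gather*}
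L=\ln\frac{2KMT}{\delta},\qquad H=\sqrt{KTL},\qquad \gamma=\frac LH,\qquad \kappa=\sqrt{\ln K\,\ln(M+1)},\\
n=w\Bigl\lceil\frac Hw\Bigr\rceil,\qquad \tau=\frac{2\Lambda\kappa n}{\ln K},\qquad \sigma=\frac{2\Lambda\kappa n}{\ln(M+1)}.
\end{gather*}
Since $L\ge\max(1,\ln K,\ln(M+1))$, they satisfy
\begin{equation}
\label{eq:par}
H\le n\le w+H,\qquad \gamma KT=H,\qquad \tau\sigma=4\Lambda^2n^2,\qquad \tau\ge2\sqrt{\ln2}\,\Lambda\sqrt{KT}\ge\max(4\Lambda,\Lambda/\gamma).
\end{equation}

The algorithm works in \emph{blocks} of $n$ rounds, each of which is a union of windows. Let $\hat c_t$ be its estimate of $c_t$, and let $\hat Q=\sum_t\hat c_t$ be the estimated table of a block. For a distribution $\bar p$ chosen at the end of the block, the estimated overspending splits as
\[
\sum_t\hat c_tp_t-\rho n\one=\underbrace{\Bigl(\sum_t\hat c_tp_t-\hat Q\bar p\Bigr)}_{\text{ordering part}}+\underbrace{\bigl(\hat Q\bar p-\rho n\one\bigr)}_{\text{count part}}.
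\]
The first part vanishes for a learner that never moves, and the second depends on the costs only through the table. We accumulate them in two accounts, $U$ and $V$, and give each account its own price in
\[
\mathcal L=\{\lambda\in\R^M_{\ge0}:\|\lambda\|_1\le\Lambda\}.
\]
Section~\ref{sec:order} controls $U$, Section~\ref{sec:count} controls $V$, and Section~\ref{sec:proof} combines the two.

\subsection{Controlling the ordering}
\label{sec:order}

We first define a deterministic subroutine. It is a variant of exponential weights whose state includes a table $Q$ of outstanding costs. For $\lambda\in\mathcal L$, let $q_\lambda=(1-\|\lambda\|_1/\Lambda,\ \lambda/\Lambda)\in\Delta_{M+1}$.

\begin{definition}[\textsc{Table-Hedge}]
The state is $(G,Q,U)\in\R^K\times\R^{M\times K}\times\R^M$, initially zero. The current \emph{proposal} is the first component $p$ of a maximizer, over $\Delta_K\times\mathcal L$, of
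\[
F(p,\lambda)=\ip{p}{G}+\ip{\lambda}{U-Qp}-\tau\KL(p\,\|\,u_K)-\sigma\KL(q_\lambda\,\|\,u_{M+1}).
\]
Given a loss vector $f\in\R^K$ and an increment $d\in\R^{M\times K}$, the step $\textsc{Update}(f,d)$ sets
\[
G\gets G+\ip{p}{f}\one-f,\qquad U\gets U+dp,\qquad Q\gets Q+d.
\]
\end{definition}

Here $F$ is maximized in both variables. Whenever the price $\lambda$ moves, the whole outstanding table is revalued at the new price. The next lemma shows that the size of the table is then paid for only once.

\begin{lemma}
\label{lem:order}
Consider a sequence of steps with proposals $p_k$ and inputs $(f_k,d_k)$. Assume that the entries of $Q$ lie in $[0,2n]$ before each step, and that $Q=0$ after the last one. Assume also that there are vectors $b_k$ such that, for every $\lambda\in\mathcal L$, the vector $v=f_k+d_k^\top\lambda$ satisfies $v\ge-\frac\tau2\one$ and $|v|\le b_k$. Then $F$ is strongly concave before each step, the proposals have full support, and the final value of $U$ satisfies, for every $x\in\Delta_K$,
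\[
\sum_k\ip{p_k-x}{f_k}+\Lambda|U|_+\le4\Lambda\kappa n+\frac2\tau\sum_k\ip{p_k}{b_k^2}.
\]
\end{lemma}
\begin{proof}
Fix a step. Let $z=(p,\lambda)$ be any point of the domain and $z'=(p',\lambda')$ a point of its relative interior. Write $A_1=\KL(p\|p')$ and $A_2=\KL(q_\lambda\|q_{\lambda'})$. Expanding $F$ gives the identity
\[
F(z)=F(z')+\ip{\nabla F(z')}{z-z'}-\ip{\lambda-\lambda'}{Q(p-p')}-\tau A_1-\sigma A_2 .
\]
The entries of $p-p'$ sum to zero, so we may subtract $n$ from every entry of $Q$. Pinsker's inequality and $\tau\sigma=4\Lambda^2n^2$ then give
\[
|\ip{\lambda-\lambda'}{Q(p-p')}|\le\Lambda n\,\|q_\lambda-q_{\lambda'}\|_1\|p-p'\|_1\le2\Lambda n\sqrt{A_1A_2}\le\frac\tau2A_1+\frac\sigma2A_2 .
\]
Hence $F$ is strongly concave. Its maximizer lies in the relative interior, because the entropies have infinite slope at the boundary. Take $z'$ to be this maximizer, so that $p'=p_k$ and the gradient term vanishes. With $\Phi=\max F$, we obtain
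\begin{equation}
\label{eq:gap}
F(p,\lambda)\le\Phi-\frac\tau2\KL(p\|p_k).
\end{equation}

The update adds exactly $\ip{p_k-p}{v}$ to $F(p,\lambda)$, where $v=f_k+d_k^\top\lambda$. For each fixed $\lambda$, the variational formula for the relative entropy gives
\[
\max_{p\in\Delta_K}\Bigl\{\ip{p_k-p}{v}-\frac\tau2\KL(p\|p_k)\Bigr\}
=\ip{p_k}{v}+\frac\tau2\ln\sum_ap_k(a)e^{-2v(a)/\tau}\le\frac2\tau\ip{p_k}{v^2}.
\]
The last step uses $e^y\le1+y+y^2$ for $y\le1$, and $\ln(1+y)\le y$. Together with~\eqref{eq:gap}, this shows that the step increases $\Phi$ by at most $\frac2\tau\ip{p_k}{b_k^2}$.

Initially $\Phi=0$. At the end, $Q=0$ and $\ip{x}{G}=\sum_k\ip{p_k-x}{f_k}$. Choose $\lambda\in\mathcal L$ with $\ip{\lambda}{U}=\Lambda|U|_+$. Then
\[
\Phi\ge F(x,\lambda)\ge\ip{x}{G}+\Lambda|U|_+-\tau\ln K-\sigma\ln(M+1),
\]
and $\tau\ln K+\sigma\ln(M+1)=4\Lambda\kappa n$.
\end{proof}

\subsection{Settling the counts}
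\label{sec:count}

After pulling $a_t$, the learner computes, for every arm $a$,
\[
\omega_t(a)=\frac{\mathbb 1\{a_t=a\}}{p_t(a)+\gamma},\qquad \hat\ell_t(a)=(1-R_t(a))\,\omega_t(a),\qquad \hat c_t(a)=C_t(a)\,\omega_t(a).
\]
These estimate the loss $\ell_t(a)=1-r_t(a)$ and the cost column $c_t(a)$.

The estimated costs fill the table during a block, and the table must then be emptied. This is where bandit feedback causes a difficulty. A running price would have reacted to the sampling errors in the table before the table is paid for, so these errors would not form a martingale. We therefore freeze $V$ for the whole block and charge the table through the convex function
\[
\Pi(V)=\frac\Lambda\gamma\ln\Bigl(1+\sum_{i=1}^Me^{\gamma V_i}\Bigr).
\]
This function is non-decreasing in each coordinate, and its gradient lies in $\mathcal L$. Its second derivative in a direction $y$ is $\Lambda\gamma$ times the variance of a random variable with values in $\{0,y_1,\dots,y_M\}$. Hence
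\begin{equation}
\label{eq:pi}
\Pi(V)\ge\Lambda|V|_+,\qquad \Pi(0)\le\Lambda H,\qquad \Pi(V+y)\le\Pi(V)+\ip{\nabla\Pi(V)}{y}+\frac{\Lambda\gamma}2\|y\|_\infty^2 .
\end{equation}
Algorithm~\ref{alg} empties the table in $n$ \emph{virtual} steps, during which no arm is pulled and no round elapses.

\begin{algorithm}[htbp]
\caption{\textsc{Count-and-Settle}}
\label{alg}
\begin{algorithmic}[1]
\State Start \textsc{Table-Hedge} and set $V\gets0$
\While{at least $n$ rounds remain and every resource has at least $n$ units left}
  \For{each of the next $n$ rounds $t$} \Comment{real steps}
    \State Let $p_t$ be the proposal, pull $a_t\sim p_t$, and compute $\omega_t,\hat\ell_t,\hat c_t$
    \State \textbf{if} the weights $\omega(a_t)$ of this block sum to more than $2n$ \textbf{then} go to line~\ref{l:end} \label{l:abort}
    \State $\textsc{Update}\bigl(\hat\ell_t-\frac{\Lambda\gamma}2\omega_t^2,\ \hat c_t\bigr)$
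  \EndFor
  \State $\hat Q\gets Q$
  \For{$k=1,\dots,n$} \Comment{virtual steps}
    \State Let $p'_k$ be the proposal, and set $\mu_k\gets\nabla\Pi(V+\hat Qp'_k-\rho n\one)$
    \State $\textsc{Update}\bigl(\hat Q^\top\mu_k/n,\ -\hat Q/n\bigr)$
  \EndFor
  \State $V\gets V+\hat Q\bar p-\rho n\one$, where $\bar p=\frac1n\sum_kp'_k$
\EndWhile
\State Pull the null arm in all remaining rounds \label{l:end}
\end{algorithmic}
\end{algorithm}

For the analysis, let $e_t(a)=\hat c_t(a)-c_t(a)$ be the estimation error. If round $t$ belongs to a block that starts with account $V$, define
\[
\nu_t(a)=\nabla\Pi\Bigl(V+\sum_{t'<t,\ t'\text{ in the block}}e_{t'}(a)\Bigr)\in\mathcal L .
\]
The learner cannot compute this price, but it is determined before round $t$. The next lemma shows that a paced comparator pays only for the errors, and pays for them at these prices.

\begin{lemma}
\label{lem:count}
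Consider a completed block $I$. Let $V$ and $V'$ be the values of the account before and after it, and let $f'_k=\hat Q^\top\mu_k/n$. For every $x\in X_w$,
\[
\sum_{k=1}^n\ip{p'_k-x}{f'_k}\ge\Pi(V')-\Pi(V)-\sum_ax(a)\sum_{t\in I}\Bigl(\ip{\nu_t(a)}{e_t(a)}+\frac{\Lambda\gamma}2\bigl(\omega_t(a)^2+1\bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
The function $h(p)=\Pi(V+\hat Qp-\rho n\one)$ is convex, and $\nabla h(p'_k)=nf'_k$. Therefore
\[
\sum_k\ip{p'_k-x}{f'_k}\ge\frac1n\sum_kh(p'_k)-h(x)\ge h(\bar p)-h(x)=\Pi(V')-h(x).
\]
The table is zero when the block starts, so $\hat Q=\sum_{t\in I}\hat c_t$. The block is a union of windows, so $\sum_{t\in I}c_tx\le\rho n\one$. Monotonicity and then convexity of $\Pi$ give
\begin{equation}
\label{eq:mono}
h(x)\le\Pi\Bigl(V+\sum_{t\in I}(\hat c_t-c_t)x\Bigr)\le\sum_ax(a)\,\Pi\Bigl(V+\sum_{t\in I}e_t(a)\Bigr).
\end{equation}
For each arm, add the errors one at a time and apply the last inequality of~\eqref{eq:pi}. The entries of $e_t(a)$ lie in $[-1,\omega_t(a)]$, so $\|e_t(a)\|_\infty^2\le\omega_t(a)^2+1$, and the claim follows.
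\end{proof}

\subsection{Regret analysis}
\label{sec:proof}

We need one probabilistic statement. Its proof follows~\cite{neu} and is given in Appendix~\ref{app}.

\begin{lemma}
\label{lem:prob}
With probability at least $1-\delta$, both of the following hold for every arm $a$.
\begin{enumerate}
\item[(i)] In every block, $\sum_t\omega_t(a)\le2n$. In particular, line~\ref{l:abort} never interrupts a block.
\item[(ii)] If $S$ is the number of real steps, then $\sum_{t\le S}\bigl(\hat\ell_t(a)-\ell_t(a)+\ip{\nu_t(a)}{e_t(a)}\bigr)\le\Lambda H$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
A block consumes at most $n$ units of each resource, so no budget is exceeded. Line~\ref{l:abort} keeps the entries of $Q$ in $[0,2n]$, so every maximization is strongly concave. We now work on the event of Lemma~\ref{lem:prob} and fix $x\in X_w$. The number $S$ of real steps is a multiple of $n$, and there are also $S$ virtual steps. By (i) and $p_t(a)\omega_t(a)\le1$,
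\begin{equation}
\label{eq:omega}
\sum_{t\le S}\ip{p_t}{\omega_t^2}\le\sum_{t\le S}\|\omega_t\|_1\le2KT .
\end{equation}

\medskip\noindent\textbf{Step 1: The ordering account.} We check the hypotheses of Lemma~\ref{lem:order}. In a real step, $\gamma\omega_t\le\one$, so
\[
-\frac\Lambda2\omega_t\le\hat\ell_t-\frac{\Lambda\gamma}2\omega_t^2+\hat c_t^\top\lambda\le2\Lambda\omega_t .
\]
The left side is at least $-\frac{\Lambda}{2\gamma}\one\ge-\frac\tau2\one$ by~\eqref{eq:par}, and we take $b=2\Lambda\omega_t$. In a virtual step, the vector $\hat Q^\top(\mu_k-\lambda)/n$ has entries in $[-2\Lambda,2\Lambda]$. Since $2\Lambda\le\tau/2$, we take $b=2\Lambda\one$. By~\eqref{eq:omega} and~\eqref{eq:par},
\[
\frac2\tau\sum_k\ip{p_k}{b_k^2}\le\frac2\tau\bigl(8\Lambda^2KT+4\Lambda^2T\bigr)\le\frac{20\Lambda^2KT}\tau\le13\Lambda H .
\]
Lemma~\ref{lem:order} thus gives
\begin{equation}
\label{eq:one}
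\sum_{t\le S}\Bigl\langle p_t-x,\ \hat\ell_t-\frac{\Lambda\gamma}2\omega_t^2\Bigr\rangle+\sum_{\text{virtual steps}}\ip{p'_k-x}{f'_k}+\Lambda|U|_+\le4\Lambda\kappa n+13\Lambda H .
\end{equation}

\medskip\noindent\textbf{Step 2: The count account.} Sum Lemma~\ref{lem:count} over the blocks and insert the result in~\eqref{eq:one}. The terms $\frac{\Lambda\gamma}2\ip{x}{\omega_t^2}$ cancel, which is the purpose of the bonus. With $V$ now denoting the final account, we get
\begin{multline*}
\sum_{t\le S}\ip{p_t}{\hat\ell_t}-\sum_ax(a)\sum_{t\le S}\bigl(\hat\ell_t(a)+\ip{\nu_t(a)}{e_t(a)}\bigr)+\Pi(V)+\Lambda|U|_+\\
\le4\Lambda\kappa n+13\Lambda H+\Pi(0)+\frac{\Lambda\gamma}2\Bigl(S+\sum_{t\le S}\ip{p_t}{\omega_t^2}\Bigr).
\end{multline*}
The last term is at most $\frac32\Lambda\gamma KT=\frac32\Lambda H$. Using (ii), \eqref{eq:pi} and $|U+V|_+\le|U|_++|V|_+$, we deduce
\begin{equation}
\label{eq:two}
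\sum_{t\le S}\ip{p_t}{\hat\ell_t}-\sum_{t\le S}\ip{x}{\ell_t}+\Lambda|U+V|_+\le4\Lambda\kappa n+16.5\,\Lambda H .
\end{equation}

\medskip\noindent\textbf{Step 3: Realized rewards and costs.} The virtual steps of a block subtract $\hat Q\bar p$ from $U$, and the same vector is added to $V$. Hence $U+V=\sum_{t\le S}\hat c_tp_t-\rho S\one$. Since $(p_t(a_t)+\gamma)\,\omega_t(a_t)=1$, we have
\[
1-R_t(a_t)\le\ip{p_t}{\hat\ell_t}+\gamma\|\omega_t\|_1,\qquad C_t(a_t)\le\hat c_tp_t+\gamma\|\omega_t\|_1\one .
\]
By~\eqref{eq:omega}, the corrections $\gamma\|\omega_t\|_1$ sum to at most $2H$. Let $Z=\sum_{t\le S}C_t(a_t)$ be the realized consumption. Then~\eqref{eq:two} implies
\begin{equation}
\label{eq:three}
\sum_{t\le S}\ip{r_t}{x}-\REW+\Lambda|Z-\rho S\one|_+\le4\Lambda\kappa n+20.5\,\Lambda H .
\end{equation}

\medskip\noindent\textbf{Step 4: The remaining rounds.} If the loop ends because $T-S<n$, then $x$ earns at most $n$ after round $S$. Otherwise, $Z_i>\rho T-n$ for some resource $i$. As $S$ is a multiple of $w$, the definition of $\Lambda$ then gives
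\[
\sum_{t>S}\ip{r_t}{x}\le\Lambda\rho(T-S)\le\Lambda|Z-\rho S\one|_++\Lambda n .
\]
In both cases, \eqref{eq:three} bounds the regret against $x$ by $\Lambda\bigl((4\kappa+1)n+20.5H\bigr)$. Since $\kappa\ge\ln2$ and $n\le w+H$, this is at most $6\Lambda\kappa(w+6H)$. The event of Lemma~\ref{lem:prob} does not depend on $x$, so the bound holds for the best $x$ in hindsight.
\end{proof}

\begin{remark}
With $\Lambda=1/\rho$, the same bound holds against every $x\in\Delta_K$, paced or not, after adding $\Lambda\sum_W|c_Wx-\rho w\one|_+$. Indeed, pacing is then used only in~\eqref{eq:mono}, and $\Pi(y+s\one)\le\Pi(y)+\Lambda s$ for $s\ge0$. The learner does not need to know this excess.
\end{remark}

\section{Matching Lower Bounds}
\label{sec:lower}

We now show that the additive term in $w$ is necessary, together with its dependence on $K$ and $M$.

\begin{theorem}
\label{th:lower}
Let $\rho=1/2$, let $K\ge3$, and let $w$ be even. For every learner, even with full feedback, each of the following holds on some deterministic sequence fixed in advance.
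\begin{enumerate}
\item[(a)] $\OPT^{\rm sl}_w-\E[\REW]\ge w/8$.
\item[(b)] $\OPT_w-\E[\REW]\ge w\sqrt{md}/32$, where $m=\lfloor\log_2(K-1)\rfloor$ and $d=\max(1,\lfloor\log_2M\rfloor)$, provided that $M<K$ and $mw\le T$.
\end{enumerate}
\end{theorem}

In our instances, the reward of an arm is the value of its consumption at a price that follows a martingale. No learner can profit from such a price, but some paced arm always consumes at the right moments. We use the following elementary lemma.

\begin{lemma}
\label{lem:walk}
Let $s\ge1$ and $g=\lceil\sqrt s\rceil$. Let $\theta$ be a symmetric random walk that starts at $0$, has steps $\pm1/g$, and is absorbed at $\pm1$. Its expected total variation over $s$ steps is at least $\sqrt s/4$.
\end{lemma}
\begin{proof}
Let $N\le s$ be the number of moves, and let $\beta$ be the probability of absorption within $s$ steps. We have $\E N=g^2\,\E\theta_s^2\ge s\beta$, and also $\E N\ge s(1-\beta)$. Thus $\E N\ge s/2$. The total variation is $N/g$, and $g\le2\sqrt s$.
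\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
It suffices to prove each bound on average over a random sequence drawn in advance. Unused arms are copies of the null arm, and unused resources are never consumed.

\medskip\noindent\textbf{Part (b) with $M\ge2$.} Here $d\le m$. Let $s=\lfloor m/d\rfloor\ge m/(2d)$. Index the arms by $\varepsilon\in\{\pm1\}^{ds}$ and the resources by $i\in\{\pm1\}^d$. Let $\theta^1,\dots,\theta^d$ be independent walks as in Lemma~\ref{lem:walk}. Window $k\le ds$ is assigned to coordinate $j=\lceil k/s\rceil$, and $\theta^j$ takes one step at the midpoint of this window. In each round of the first half of the window, arm $\varepsilon$
\[
\text{consumes }\frac{1+\varepsilon_ki_j}2\text{ of resource }i\qquad\text{and earns }\frac{1+\varepsilon_k\theta^j}2,
\]
where $\theta^j$ is the current position. In the second half, $\varepsilon_k$ is replaced by $-\varepsilon_k$. After window $ds$, each of these arms earns $1/2$ and consumes $1/2$ of each used resource.

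At the end, draw a resource $J\in\{\pm1\}^d$ whose coordinates have the final positions of the walks as their means. By the martingale property, the reward of each round is the conditional expectation of the amount of resource $J$ consumed in that round. The learner consumes at most $B$ of every resource, so $\E[\REW]\le B=T/2$.

Every arm $\varepsilon$ consumes exactly $w/2$ of each used resource in each window, so it is paced. If $\xi_k$ is the step taken in window $k$, the arm earns $T/2-\frac w4\sum_k\varepsilon_k\xi_k$. The best arm thus earns $T/2+\frac w4\sum_k|\xi_k|$. By Lemma~\ref{lem:walk}, the expected regret is at least $wd\sqrt s/16\ge w\sqrt{md}/32$.

\medskip\noindent\textbf{Part (b) with $M=1$.} Take $d=1$ and $s=m$, keep only the resource $i=+1$, and let each reward be $(1+\theta)/2$ times the cost. By the martingale property, $\E[\REW]$ is the expectation of $(1+\theta_s)/2$ times the total consumption, which is at most $B/2=T/4$. Arm $\varepsilon$ earns
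\[
\frac14\sum_t(1+\theta(t))-\frac w8\sum_k\varepsilon_k\xi_k,
\]
where $\theta(t)$ is the position at round $t$. The first term has mean $T/4$. By Lemma~\ref{lem:walk}, the expected regret is at least $w\sqrt m/32$.

\medskip\noindent\textbf{Part (a).} Use the last construction with $s=1$, so that there are two arms and $|\xi_1|=1$. Repeat the costs of the first window in all later windows, with rewards still equal to $(1+\theta)/2$ times the cost. The costs are now $w$-periodic with average $1/2$, so both arms are feasible on every interval of $w$ rounds. The price is constant after its single step, so the formula for the reward of an arm is unchanged. The expected regret is at least $w/8$.
\end{proof}

Combining Theorems~\ref{th:upper} and~\ref{th:lower} determines the minimax regret.

\begin{corollary}
\label{cor:minimax}
Let $\rho=1/2$, let $3\le K\le T$, and let $w$ be even. Against both $\OPT_w$ and $\OPT^{\rm sl}_w$, the minimax expected regret is
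\[
\tilde\Theta\bigl(\sqrt{KT}+w\bigr),
\]
where the hidden factors are polylogarithmic in $K$, $M$ and $T$. If moreover $M<K$ and $\sqrt{KT\ln(2KMT^2)}\le w\le T/\log_2K$, then the minimax expected regret against $\OPT_w$ is
\[
\Theta\Bigl(w\sqrt{\log K\,\log(M+1)}\Bigr).
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper} with $\Lambda=2$ and $\delta=1/T$. The lower bounds in $w$ are those of Theorem~\ref{th:lower}. If all costs are zero, the problem is an ordinary bandit problem on the $K-1$ non-null arms. Every learner then has expected regret at least $\frac1{20}\min\{\sqrt{(K-1)T},T\}$ on some sequence~\cite[Theorem~5.1]{acfs}.
\end{proof}

\begin{remark}
As in~\cite{dfl}, adaptivity is essential. Consider two free arms whose rewards are independent fair bits, each held constant during a window. A learner that fixes its distribution for a whole window earns $T/2$ in expectation, while the better arm earns $T/2+\Omega(w\sqrt{T/w})$. Such learners therefore have regret $\Omega(\sqrt{wT})$.
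\end{remark}

\section{Conclusions and Perspectives}

We determined the minimax regret of adversarial bandits with knapsacks against window benchmarks, when budgets are linear in the horizon. The window length enters additively, despite bandit feedback and hard budgets. The proof treats the table of a window and its ordering separately. A price that revalues the outstanding table controls the ordering, and a convex charge fixed before each block controls the counts and their estimation errors.

Some questions remain. Our algorithm needs to know $w$, and it would be useful to obtain the same guarantee for all window lengths at once. We have not shown that the factor $\Lambda$ is optimal when $\rho$ is small, and the term $\sqrt{KT}$ carries logarithmic factors that may be removable. Another direction is the contextual setting, where the table would have one column per policy and could no longer be stored explicitly.

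\appendix
\section{Proof of Lemma~\ref{lem:prob}}
\label{app}

Fix an arm $a$. Let $Y_t\in[0,1]$ be a function of the past and of $(R_t,C_t)$, and let $y_t$ be its conditional mean given the past. Set $Y_t=0$ once the algorithm has left its loop. In a real step, $p_t(a)>0$, and we put $z_t=2\gamma Y_t\,\mathbb 1\{a_t=a\}/p_t(a)$. Since $Y_t\le1$,
\[
2\gamma Y_t\,\omega_t(a)\le\frac{2\gamma Y_t\,\mathbb 1\{a_t=a\}}{p_t(a)+\gamma Y_t}=\frac{z_t}{1+z_t/2}\le\ln(1+z_t).
\]
Given the past, $a_t$ is independent of $Y_t$. The conditional expectation of $\exp(2\gamma Y_t\omega_t(a))$ is therefore at most $1+2\gamma y_t\le e^{2\gamma y_t}$. It follows that
\[
\exp\Bigl(2\gamma\sum_{t'\le t}\bigl(Y_{t'}\omega_{t'}(a)-y_{t'}\bigr)\Bigr)
\]
is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-e^{-L}$,
\begin{equation}
\label{eq:ix}
\sum_{t'\le t}\bigl(Y_{t'}\omega_{t'}(a)-y_{t'}\bigr)\le\frac L{2\gamma}=\frac H2\qquad\text{for all }t.
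\end{equation}

For (i), take $Y_t=1$ on the real steps of one given block and $Y_t=0$ elsewhere. Then~\eqref{eq:ix} bounds the sum of the weights by $n+H/2\le2n$.

For (ii), take
\[
Y_t=\frac{1-R_t(a)+\ip{\nu_t(a)}{C_t(a)}}{2\Lambda}.
\]
This lies in $[0,1]$ because $\nu_t(a)\in\mathcal L$ and $\Lambda\ge1$. The account $V$ is fixed before the block starts, so $\nu_t(a)$ is determined by the past, and $2\Lambda y_t=\ell_t(a)+\ip{\nu_t(a)}{c_t(a)}$. Multiplying~\eqref{eq:ix} by $2\Lambda$ gives (ii).

We have used~\eqref{eq:ix} at most $K(T+1)$ times, and $K(T+1)e^{-L}\le\delta$. \qed

\end{document}
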